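# A Short Proof of the Linear Approximation Guarantee in Promotion Planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Price promotions raise current sales and depress later ones, which makes the Promotion Optimization Problem (POP) nonlinear. Cohen, Leung, Panchamgam, Perakis and Smith approximate the single-item POP by a linear program (LP) that values each promotion in isolation. Their main theorem concerns multiplicative demand with a fatigue effect that grows with the discount and fades with time. It states that the LP schedule earns at least an explicit fraction $\underline R$ of the optimal profit. We give a short, self-contained proof with the same constant. Like the original proof, ours requires the profit without promotions to be nonnegative in each period, and we show that this condition cannot be dropped. One inequality, valid for every feasible schedule, replaces both the submodularity lemma and the induction on optimal schedules in the original argument. We also show that the constant is best possible for each fixed horizon and promotion limit.

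*Key words:* Promotion Optimization, Linear Approximation, Performance Guarantees, Retail Operations

## 1. Introduction

A shopper who stocks up on discounted coffee buys less coffee in the following weeks. A retailer therefore cannot evaluate promotions one at a time, because the return on each depends on those that came before it. Cohen et al. (2017) study what happens if the retailer does so anyway. They compute the gain from each promotion run alone, and maximize the sum of these gains subject to the business rules. This problem is an LP, and on supermarket data its solution improves predicted profits by about 3%.

How much profit can this shortcut lose? For multiplicative demand, their Theorem 2 bounds the ratio of the optimal profit to the profit of the LP schedule by $1/\underline R$. Here $\underline R$ is the smallest factor by which earlier promotions can multiply the demand in a promotion period.

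The hard part is to show that the optimal LP value is at least the optimal profit. The original proof compares the two objectives at an optimal POP schedule, and so must first analyze the structure of that schedule. We compare them at two different schedules: *the profit of any feasible schedule is at most the LP value of the schedule left after deleting the promotions with negative LP coefficients.* Deleting promotions never violates the business rules, so this is enough.

### Contributions

- *We give a short proof of the multiplicative guarantee.* Theorem 1 is Theorem 2 of Cohen et al. (2017), for every LP-optimal schedule and with the same constant. It assumes their monotonicity conditions on fatigue, together with nonnegative per-period profit without promotions, which they use implicitly. The hard part reduces to the single line (7).

- *We show that the statement is sharp.* The constant cannot be improved for any fixed horizon and promotion limit (Proposition 2), and the bound can fail without the sign condition (Example 1).

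For completeness, we also prove their integrality theorem and their additive guarantee. We claim no novelty for these two proofs, and the proof of Theorem 1 uses neither result.

## 2. Literature review

Our work draws on three lines of research: promotion optimization, submodular maximization and rounding.

The closest work is Cohen et al. (2017). Our numbering and comparisons refer to the working-paper version of that article; we have not examined the proofs in the journal version. The working paper bounds the optimal profit in three steps:

1. Lemma 1, part 1, proves a submodularity inequality for two nested schedules, provided that the added promotion comes last and is profitable for the larger schedule.
2. Proposition 6 verifies this proviso for every prefix of an optimal schedule. Its proof is an induction that uses an auxiliary optimization problem and a chain of applications of step 1.
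3. Lemma 1, part 2, combines these facts in a telescoping sum.

We keep the telescoping sum. We also keep the observation behind step 1, that the demand multiplier left by earlier promotions is nondecreasing in time. Our addition is to bound each increment by the *positive part* of its LP coefficient and then pass to a subschedule. This bound has no proviso, so step 2 disappears and step 1 shrinks to one line. The easier half of our proof is the argument of their Proposition 2, written period by period, with an extra observation that covers promotions priced below cost.

Later papers extend the model or change the method. Cohen et al. (2021) develop approximations for multiple items, Cohen-Hillel et al. (2023) study peak-end demand, and He and Tawarmalani (2024) construct exact mixed-integer formulations. We are not aware of an earlier simplification of the single-item guarantee.

Bounding a set function by summing its increments is standard in submodular maximization (Nemhauser et al. 1978). Udwani (2021) studies monotone functions that have diminishing returns only along a fixed order, a role played here by time. Our objective need not be monotone, and we use no result from this literature. Finally, our proof of integrality applies the systematic sampling of Madow (1949), in the spirit of the rounding proofs of Bertsimas et al. (1999).

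Sections 3 and 4 set up the problem, and Section 5 describes its linear approximation. Section 6 proves the guarantees and Section 7 concludes. The two complementary propositions are proved in the Appendix.

## 3. Model and Assumptions

A retailer sells one item over the periods $t=1,\dots,T$. The data are:

- $q^0>q^1>\dots>q^K>0$, the price ladder, where $q^0$ is the regular price and $K\ge1$;
- $c_t$, the unit cost in period $t$;
- $L\ge1$, the largest number of promotions allowed;
- $S\ge0$, the least number of periods between two promotions.

A *promotion* $(t,k)$, with $k\ge1$, sets the price in period $t$ to $q^k$. A *schedule* is a possibly empty set $A=\{a_1,\dots,a_n\}$ of promotions $a_i=(t_i,k_i)$ with $t_1<\dots<t_n$. In all other periods the price $p_t$ equals $q^0$.

The demand $d_t$ depends on $p_t$ and on the previous $M$ prices. We write $POP_t(A)=(p_t-c_t)d_t$ for the profit in period $t$ under schedule $A$.

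### 3.1. Business Rules

A schedule is *feasible* if $n\le L$ and $t_{i+1}-t_i\ge S+1$ for all $i<n$. Every subset of a feasible schedule is feasible. A feasible schedule has at most

$$\tilde L=\min\Big\{L,\ \Big\lfloor \frac{T-1}{S+1}\Big\rfloor+1\Big\}$$

promotions.

### 3.2. Assumptions

Demand is deterministic and is always met. Prices before period 1 are fixed, so their effect can be absorbed into the functions $f_t$ of Section 6. For multiplicative demand we need the following sign condition.

**ASSUMPTION 1.** *$POP_t(\emptyset)\ge0$ for every $t$.*

This holds whenever demand is nonnegative and the regular price covers the cost. Cohen et al. (2017) do not list it, but they use it in their Appendices A and B when they assert that a promotion cannot raise the profit of a later period. Example 1 shows that their theorem needs such a condition. Promotional prices may lie below cost.

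## 4. Problem Formulation

The Promotion Optimization Problem is

$$\max_{A\text{ feasible}}\ POP(A),\qquad\text{where } POP(A)=\sum_{t=1}^T POP_t(A). \tag{POP}$$

We let $A^{POP}$ denote any optimal schedule.

## 5. IP Approximation

The gain from running promotion $a$ alone is $b(a)=POP(\{a\})-POP(\emptyset)$. The approximation treats these gains as additive:

$$\max_{A\text{ feasible}}\ LP(A),\qquad\text{where } LP(A)=POP(\emptyset)+\sum_{a\in A}b(a). \tag{IP}$$

We let $A^{LP}$ denote any optimal schedule for (IP).

To see (IP) as a linear integer program, let $\gamma_t^k$ indicate whether $(t,k)\in A$. The feasible schedules are then the integer points of the polytope

$$\gamma\ge0,\qquad \sum_{t=1}^T\sum_{k=1}^K\gamma_t^k\le L,\qquad \sum_{\tau=t}^{\min\{t+S,T\}}\sum_{k=1}^K\gamma_\tau^k\le1\quad\forall t. \tag{1}$$

**PROPOSITION 1 (Cohen et al. 2017, Theorem 1).** *Every vertex of the polytope (1) is integral.*

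A proof is given in Appendix A. Thus $A^{LP}$ can be computed by solving an LP.

## 6. Demand Models

### 6.1. Multiplicative Demand

In this model, each past promotion scales down the current demand:

$$d_t=f_t(p_t)\prod_{j:\,t_j<t}g_{t-t_j}(q^{k_j}). \tag{2}$$

The conditions on the fatigue factors are those of Cohen et al. (2017).

**ASSUMPTION 2.** *The factor $g_m(p)$ is nondecreasing in both $m$ and $p$, satisfies $0<g_m(p)\le g_m(q^0)=1$, and equals $1$ for $m>M$.*

#### 6.1.1. Bounds on Quality of Approximation

**THEOREM 1 (Cohen et al. 2017, Theorem 2).** *Suppose that demand has the form (2) and that Assumptions 1 and 2 hold. Let*

$$\underline R=\prod_{m=1}^{\tilde L-1}g_{m(S+1)}(q^K),$$

*where an empty product equals $1$. Then $\underline R\cdot POP(A^{POP})\le POP(A^{LP})\le POP(A^{POP})$. In particular, unless both profits are zero,*

$$1\le\frac{POP(A^{POP})}{POP(A^{LP})}\le\frac1{\underline R}. \tag{3}$$

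*Proof.* We show that

$$\underline R\cdot POP(A^{POP})\overset{(i)}{\le}\underline R\cdot LP(A^{LP})\overset{(ii)}{\le}POP(A^{LP})\overset{(iii)}{\le}POP(A^{POP}). \tag{4}$$

Inequality (iii) holds because $A^{LP}$ is feasible. For the other two, consider a feasible schedule $A=\{a_1,\dots,a_n\}$.

Let $e_i(t)=POP_t(\{a_i\})-POP_t(\emptyset)$ be the effect of $a_i$ alone on period $t$, so that $b(a_i)=\sum_te_i(t)$. After period $t_i$, this promotion multiplies the nonnegative profit $POP_t(\emptyset)$ by a factor in $(0,1]$. Hence

$$e_i(t)=0\ \text{ for }t<t_i,\qquad e_i(t)\le0\ \text{ for }t>t_i. \tag{5}$$

For $t\ge t_i$, let $w_i(t)=\prod_{j<i}g_{t-t_j}(q^{k_j})$ be the demand multiplier left by the promotions before $a_i$. Since $t_i-t_j\ge(i-j)(S+1)$ and $i\le\tilde L$, Assumption 2 gives

$$\underline R\le w_i(t_i)\le w_i(t)\le1. \tag{6}$$

*Inequality (i).* Let $A_i=\{a_1,\dots,a_i\}$, with $A_0=\emptyset$. Before period $t_i$, the schedules $A_i$ and $A_{i-1}$ earn the same profits. In a period $t\ge t_i$, by (2), they earn $w_i(t)POP_t(\{a_i\})$ and $w_i(t)POP_t(\emptyset)$ respectively. By (5) and (6),

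$$POP(A_i)-POP(A_{i-1})=\sum_{t\ge t_i}w_i(t)\,e_i(t)\ \le\ w_i(t_i)\,b(a_i)\ \le\ \max\{b(a_i),0\}. \tag{7}$$

Summing over $i$ gives $POP(A)\le LP(A^+)$, where $A^+=\{a\in A: b(a)\ge0\}$. The schedule $A^+$ is feasible, so $LP(A^+)\le LP(A^{LP})$. Taking $A=A^{POP}$ proves (i).

*Inequality (ii).* Take $A=A^{LP}$. Each $b(a_i)$ is nonnegative, since otherwise deleting $a_i$ would increase $LP(A)$. By (5), $e_i(t_i)\ge0$, so $POP_t(\{a_i\})$ is nonnegative at $t=t_i$ as well as in all other periods.

Fix a period $t$, and let $a_i$ be the last promotion with $t_i\le t$. By (6), and because $e_j(t)\le0$ for $j\ne i$,

$$POP_t(A)=w_i(t)\,POP_t(\{a_i\})\ \ge\ \underline R\,\big[POP_t(\emptyset)+e_i(t)\big]\ \ge\ \underline R\,\Big[POP_t(\emptyset)+\sum_{j=1}^ne_j(t)\Big].$$

If there is no such promotion, the inequality between the two ends still holds, because $POP_t(A)=POP_t(\emptyset)\ge0$ and every $e_j(t)$ is zero. Summing over $t$ proves (ii). $\square$

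Inequality (7) has a simple reading. Earlier promotions shrink the immediate gain from $a_i$ by at least as large a proportion as they shrink its later losses. They can therefore never make $a_i$ worth more than the better of running it alone and not running it at all.

Cohen et al. (2017) show that the upper bound in (3) is approached as $L$ and $T$ tend to infinity. It is also sharp when both are fixed.

**PROPOSITION 2 (Tightness for fixed parameters).** *Fix $T$, $L$, $S$, the price ladder and factors $g_m$ satisfying Assumption 2. For every $\varepsilon>0$ there are costs $c_t$ and functions $f_t\ge0$ such that Assumption 1 holds, $A^{LP}$ is unique, and*

$$\frac{POP(A^{POP})}{POP(A^{LP})}\ge\frac{1}{\underline R+(\tilde L-1)\varepsilon}.$$

The construction is given in Appendix B.

#### 6.1.2. Illustrating the sign condition

**Example 1.** Let $T=3$, $L=2$, $S=0$ and $M=2$. Take the price ladder $\{2,1\}$ and $g_1(1)=g_2(1)=1/2$, so that Assumption 2 holds and $\underline R=1/2$. Let

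$$(c_1,c_2,c_3)=(2,0,3),\qquad f_1\equiv1,\qquad f_2(2)=0,\quad f_2(1)=6,\qquad f_3\equiv4.$$

Assumption 1 fails in period 3 only. The relevant profits are as follows.

| Promotion periods | Profits in periods 1, 2, 3 | Total | Gain $b$ |
|---|---|---|---|
| none | $0,\ 0,\ -4$ | $-4$ | |
| 1 | $-1,\ 0,\ -2$ | $-3$ | $1$ |
| 2 | $0,\ 6,\ -2$ | $4$ | $8$ |
| 3 | $0,\ 0,\ -8$ | $-8$ | $-4$ |
| 1 and 2 | $-1,\ 3,\ -1$ | $1$ | |

The LP promotes in periods 1 and 2 and earns $1$, whereas promoting in period 2 alone earns $4$. The ratio in (3) is thus at least $4$, which exceeds $1/\underline R=2$.

### 6.2. Additive Demand

In this model, each past promotion subtracts from the current demand:

$$d_t=f_t(p_t)+\sum_{j:\,t_j<t}g_{t-t_j}(q^{k_j}). \tag{8}$$

**ASSUMPTION 3.** *The term $g_m(p)$ is nondecreasing in both $m$ and $p$, satisfies $g_m(p)\le g_m(q^0)=0$, and equals $0$ for $m>M$.*

#### 6.2.1. Bounds on Quality of Approximation

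The same telescoping sum gives the error formula in Proposition 4 of Cohen et al. (2017), and hence their additive guarantee. Assumption 1 is not needed here.

**THEOREM 2 (Cohen et al. 2017, Theorem 3).** *Suppose that demand has the form (8) and that Assumption 3 holds. Let*

$$\overline R=\sum_{1\le j<i\le\tilde L}(q^K-q^0)\,g_{(i-j)(S+1)}(q^K).$$

*Then $POP(A^{LP})\le POP(A^{POP})\le POP(A^{LP})+\overline R$. In particular, if $POP(A^{LP})>0$, the ratio $POP(A^{POP})/POP(A^{LP})$ lies between $1$ and $1+\overline R/POP(A^{LP})$.*

*Proof.* The first inequality holds by feasibility. For the second, let $A$ be feasible and define $A_i$ as before. In every period other than $t_i$, adding $a_i$ to $A_{i-1}$ changes the profit by the same amount as adding $a_i$ to $\emptyset$. In period $t_i$, the price change also applies to the demand terms left by earlier promotions. Therefore

$$POP(A_i)-POP(A_{i-1})=b(a_i)+\sum_{j<i}(q^{k_i}-q^0)\,g_{t_i-t_j}(q^{k_j}).$$

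By Assumption 3, each summand lies between $0$ and $(q^K-q^0)g_{(i-j)(S+1)}(q^K)$. Summing over $i$ gives $LP(A)\le POP(A)\le LP(A)+\overline R$. Hence

$$POP(A^{POP})\le LP(A^{POP})+\overline R\le LP(A^{LP})+\overline R\le POP(A^{LP})+\overline R.\qquad\square$$

## 7. Conclusions

For multiplicative demand with monotone fatigue and nonnegative per-period profit without promotions, the guarantee of Cohen et al. (2017) follows from two elementary facts. A promotion appended to a schedule adds at most the positive part of its stand-alone gain, and the LP schedule earns at least the fraction $\underline R$ of its linearized profit in every period. Neither fact requires any knowledge of optimal POP schedules. The constant is sharp for every fixed horizon and promotion limit, so a better guarantee would require further assumptions or a different algorithm.

## Appendix A: Proof of Proposition 1

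*Proof.* List the coordinates of a point of (1) as $x_1,\dots,x_{TK}$, in order of time. Let $y_j=x_1+\dots+x_j$ and $y_0=0$. Each constraint in (1), including nonnegativity, bounds a difference $y_v-y_u$ by an integer.

For $\theta\in[0,1)$, replace every $y_j$ by $\lfloor y_j+\theta\rfloor$. This preserves all such bounds, because the map $y\mapsto\lfloor y+\theta\rfloor$ is nondecreasing and commutes with adding an integer. Hence

$$x_j(\theta)=\lfloor y_j+\theta\rfloor-\lfloor y_{j-1}+\theta\rfloor$$

defines an integer point of (1). Since $\int_0^1\lfloor y+\theta\rfloor\,d\theta=y$, the point $x$ is a convex combination of the finitely many points $x(\theta)$. If $x$ is a vertex, it must equal one of them. $\square$

## Appendix B: Proof of Proposition 2

*Proof.* Let $n=\tilde L$ and $t_i=1+(i-1)(S+1)$. The schedule $A=\{a_1,\dots,a_n\}$ with $a_i=(t_i,K)$ is feasible. Set all costs to zero, and let $f_t(p)=0$ except for

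$$f_{t_i}(q^K)=\varepsilon/q^K\quad(i<n),\qquad f_{t_n}(q^K)=1/q^K.$$

Then $POP_t(\emptyset)=0$ for all $t$. Moreover, $b(a_i)=\varepsilon$ for $i<n$, $b(a_n)=1$, and every other promotion has gain zero. An LP-optimal schedule must therefore contain $A$. No feasible schedule has more than $n$ promotions, so $A^{LP}=A$.

Under $A$, period $t_n$ earns $\prod_{j<n}g_{(n-j)(S+1)}(q^K)=\underline R$. Each earlier promotion period earns between $0$ and $\varepsilon$, and all other periods earn nothing. Thus $0<POP(A^{LP})\le\underline R+(n-1)\varepsilon$, whereas $POP(A^{POP})\ge POP(\{a_n\})=1$. $\square$
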